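# Convergence of Relaxed Unbalanced Monge Transport using Mass Exchange

Claude

*Autonomous unpublished manuscript*

## Abstract

Unbalanced Monge optimal transport (OT) carries one measure to another by means of a stochastic map and a scaling factor. The main theorem of Yang & Uhler (2019) states that if the target constraint is replaced by a growing divergence penalty, then optimal values and minimizers converge to those of the constrained problem. We give a short proof that uses no entropy-transport theory, duality or coercivity assumption. It rests on an exchange of mass between two plans, which turns near-minimizers into near-minimizers whose scaling factors converge in $L^1$. The original statement needs one correction. If the cost of mass variation is neither superlinear nor strictly convex, its conclusion holds for suitably chosen minimizers, but an example shows that it can fail for others.

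## 1 Introduction

We study the penalty method for unbalanced optimal transport: a source measure is moved and reweighted at least cost, and missing the target measure is charged a price instead of being forbidden. Yang & Uhler (2019) use this relaxation to train generative models of evolving populations. Their Theorem 3.4 justifies it by asserting that the constrained problem is recovered as the price tends to infinity.

Their proof is the only one that we know. It identifies the relaxed problem with an optimal entropy-transport problem, and then applies existence, compactness and stability results of Liero et al. (2018). Entropy-transport has a larger search space, since it admits mass that is singular with respect to the source. No scaling factor produces such mass, and the identification can fail when mass variation has linear cost at infinity.

**Contributions.** We prove the theorem within the original search space.

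- We prove an exchange lemma for two plans by choosing the element of least norm in a convex set.
- We apply it to consecutive near-minimizers, which makes their scaling factors a Cauchy sequence. Textbook measure theory finishes the proof, and the original coercivity assumptions are not needed.
- We show that the original claim about arbitrary minimizers can fail, and we characterize when it holds. In particular, it holds for every superlinear or strictly convex cost of mass variation.

## 2 Preliminaries

**Notation.** Let $X,Y\subseteq\mathbb R^n$ be nonempty Borel sets. Measures on these sets and their product are finite and Borel, hence regular and tight. A signed measure $\theta$ has positive and negative parts $\theta^\pm$ and total variation norm $\|\theta\|$. If it lives on $X\times Y$, its marginals are $\theta_X$ and $\theta_Y$. Weak convergence is tested against bounded continuous functions, and $0\cdot\infty=0$.

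**Unbalanced Monge OT.** Fix nonnegative measures $\mu$ on $X$ and $\nu$ on $Y$, and a probability space $(Z,\lambda)$. A *pair* $(T,\xi)$ consists of a measurable map $T:X\times Z\to Y$ and a scaling factor $0\le\xi\in L^1(\mu)$. It *specifies* the joint measure $\gamma$ obtained by pushing $\xi\mu\otimes\lambda$ forward under $(x,z)\mapsto(x,T(x,z))$. Since $\gamma_X=\xi\mu$, the cost of the pair,
$$
J(\gamma):=\int c_1\,d\gamma+\int c_2(\xi)\,d\mu,
$$
depends only on $\gamma$. The constrained and relaxed problems are
$$
L(\mu,\nu):=\inf_{(T,\xi):\,\gamma_Y=\nu}J(\gamma),\qquad
L_\psi(\mu,\nu):=\inf_{(T,\xi)}\big\{J(\gamma)+D_\psi(\gamma_Y|\nu)\big\}.
$$
Here, for a measure with Lebesgue decomposition $P=\rho\nu+P^\perp$,
$$
D_\psi(P|\nu):=\int\psi(\rho)\,d\nu+\psi'_\infty P^\perp(Y),\qquad \psi'_\infty:=\lim_{s\to\infty}\psi(s)/s.
$$
The slope $c'_{2\infty}$ is defined in the same way.

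**Assumptions.** Throughout, we assume that:

- $\lambda$ is atomless;
- $c_1:X\times Y\to[0,\infty]$ is lower semicontinuous;
- $c_2,\psi:[0,\infty)\to[0,\infty]$ are convex and lower semicontinuous;
- $\psi$ vanishes at $1$ and nowhere else.

Yang and Uhler also require $L_\psi(\mu,\nu)<\infty$ and one of two coercivity conditions:

(i) $c_1$ has compact sublevel sets and $c'_{2\infty}+\psi'_\infty>0$;

(ii) $c'_{2\infty}=\psi'_\infty=\infty$.

Lower semicontinuity of $c_1$ follows from (i). Under (ii) they leave it implicit. Like the regularity of the measures, it is a standing hypothesis of the theory of Liero et al. (2018) in which they work.

**Standard tools.** Besides basic integration theory and conditional distributions, we use the following facts (see Dudley, 2002; Kallenberg, 2002).

- *Projection.* A nonempty closed convex subset of a Hilbert space has an element of least norm.
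- *Prokhorov.* A tight sequence of nonnegative measures with bounded masses has a weakly convergent subsequence.
- *Portmanteau.* If $P^k\to P$ weakly, then $\int f\,dP\le\liminf_k\int f\,dP^k$ for lower semicontinuous $f\ge0$, and $P^k(A)\to P(A)$ when $P(\partial A)=0$.
- *Martingale convergence.* The cell averages of an integrable function, over refining countable partitions that generate the Borel sets, converge to it almost everywhere.

## 3 Convergence using Mass Exchange

In this section we describe the search space, show what obstructs compactness in it, and state the exchange lemma and the theorem. The proofs are in the Appendix.

**Plans.** Call a nonnegative measure $\gamma$ on $X\times Y$ a *plan* if $\gamma_X\ll\mu$. Its scaling factor is $d\gamma_X/d\mu$.

**Lemma 3.1.** *The joint measures specified by pairs are exactly the plans.*

We may therefore minimize over plans in both problems, and we use the word "minimizer" for plans as well as pairs. The difficulty is that a weak limit of plans need not be a plan, even when all of them are minimizers.

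**Example 3.2.** Let $X=[0,1]$ with Lebesgue measure $\mu$, and let $Y=\{0\}$ with $\nu=2\delta_0$. Take $c_1\equiv1$ and $c_2(s)=\psi(s)=|s-1|$, so that (i) holds. For a penalty weight $\zeta\ge2$, a plan of mass $m$ has relaxed cost
$$
m+\int|\xi-1|\,d\mu+\zeta|m-2|\ \ge\ 3+2(m-2)+\zeta|m-2|\ \ge\ 3,
$$
with equality if $\xi\ge1$ and $m=2$. Thus $L=L_{\zeta\psi}=3$, and $\xi^k=1+k\mathbf 1_{[0,1/k]}$ gives a minimizer for $\zeta^k=k+1$. These minimizers converge weakly to $(\mu+\delta_0)\otimes\delta_0$, which no pair specifies. Hence the second assertion of Yang and Uhler's theorem is false for arbitrary minimizers under (i).

Now lower the single value $c_1(0,0)$ to $0$. Condition (i) and the costs of all plans are unaffected, but the limit measure has entropy-transport cost $\int c_1\,d\gamma+D_{c_2}(\gamma_X|\mu)=2<3$. So the equality of values in their Lemma 3.3, on which their proof relies, can also fail.

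**Exchange.** The minimizers in the example drift apart on $X$ although they agree on $Y$. The next lemma removes such drift at no cost.

**Lemma 3.3.** *For any plans $\alpha,\beta$ there are plans $\alpha',\beta'$ with $\alpha'_Y=\alpha_Y$ and $\beta'_Y=\beta_Y$ such that*
$$
J(\alpha')+J(\beta')\le J(\alpha)+J(\beta)
\qquad\text{and}\qquad
\|\beta'_X-\alpha_X\|\le\|\beta_Y-\alpha_Y\|.
$$

**Convergence.** A growing penalty forces the $Y$-marginals to converge in norm. Lemma 3.3 transfers this convergence to the $X$-marginals, so that no singular mass can form. This gives the theorem.

**Theorem 3.4.** *Let $0<\zeta^1<\zeta^2<\cdots$ tend to $\infty$.*

**(a)** *We have $\lim_k L_{\zeta^k\psi}(\mu,\nu)=L(\mu,\nu)$, whether or not this value is finite.*

*Suppose further that $L(\mu,\nu)<\infty$, and that $\gamma^k$ is specified by a minimizer of $L_{\zeta^k\psi}(\mu,\nu)$ for each $k$. Consider the conclusion*

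> (C) *A subsequence of $(\gamma^k)$ converges weakly to the joint measure specified by a minimizer of $L(\mu,\nu)$.*

**(b)** *Conclusion (C) always holds after the $\gamma^k$ are replaced by suitable minimizers of the same problems, with the same $Y$-marginals.*

**(c)** *Without replacement, (C) holds if and only if some weak subsequential limit of $(\gamma^k)$ is a plan. This is always the case if $c'_{2\infty}=\infty$ or if $c_2$ is strictly convex.*

Part (a) is the first assertion of the original theorem, under weaker hypotheses. Part (c) gives the second assertion unchanged under (ii), and under (i) whenever $c_2$ is superlinear or strictly convex. This covers all four entropy functions in Table 1 of Yang & Uhler (2019), including the Hellinger and Jensen–Shannon entropies, which have finite slope. For the remaining $c_2$, Example 3.2 shows that the choice allowed in (b) cannot in general be dispensed with.

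**Relation to other approaches.** The original proof needs the equivalence with entropy-transport, the existence theorem for that problem, a compactness criterion for divergences, and a lower limit theorem for varying entropy functions. The last three are Theorem 3.3, Proposition 2.10 and Lemma 3.9 of Liero et al. (2018). It also needs weak lower semicontinuity of divergences with singular parts, as would a direct $\Gamma$-convergence argument over all joint measures. We use none of these results. The penalty enters through one scalar inequality, and $J$ is only ever evaluated on plans.

Exchange arguments have a long history. For finite spaces, Lemma 3.3 can be obtained by decomposing a difference of flows into paths and cycles, as in the sensitivity theory of Granot & Veinott (1985). It is also akin to the exchange axiom of discrete convex analysis (Murota, 2003).

The closest continuous results are those of Jacobs et al. (2020) and Léger & Sylvestre (2025). The former prove an $L^1$-contraction principle for exact minimizers by duality, assuming a $C^1$ twisted cost and a superlinear energy. The latter derive comparison principles from an exchange property of functionals on measures, and they verify that property for convex internal energies by the convexity inequality that we also use.

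We claim neither the idea of exchange nor the contraction phenomenon. To our knowledge, what is new is the least-norm proof for arbitrary plans and its use in place of coercivity. The three auxiliary lemmas are classical, and we prove them for completeness. Lemma 3.1 is the quantile construction, whose role here is the same as that of the randomization step in Yang and Uhler's proof. Lemma A.1 is a qualitative Pinsker inequality (cf. Csiszár, 1967). Lemma A.2 combines tightness with the usual approximation of an entropy by partitions.

## References

I. Csiszár. On topological properties of $f$-divergences. *Studia Scientiarum Mathematicarum Hungarica*, 2:329–339, 1967.

R. M. Dudley. *Real Analysis and Probability*. Cambridge University Press, 2002.

F. Granot and A. F. Veinott, Jr. Substitutes, complements and ripples in network flows. *Mathematics of Operations Research*, 10(3):471–497, 1985.

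M. Jacobs, I. Kim, and J. Tong. The $L^1$-contraction principle in optimal transport. arXiv:2006.09557, 2020.

O. Kallenberg. *Foundations of Modern Probability*. Second edition, Springer, 2002.

F. Léger and M. Sylvestre. A synthetic approach to comparison principles for variational problems, with applications to optimal transport. arXiv:2506.18884, 2025.

M. Liero, A. Mielke, and G. Savaré. Optimal entropy-transport problems and a new Hellinger–Kantorovich distance between positive measures. *Inventiones Mathematicae*, 211:969–1117, 2018.

K. Murota. *Discrete Convex Analysis*. SIAM, 2003.

K. D. Yang and C. Uhler. Scalable unbalanced optimal transport using generative adversarial networks. In *ICLR*, 2019. arXiv:1810.11447.

## APPENDIX

## A Proofs for Section 3

### A.1 Plans and exchange

*Proof of Lemma 3.1.* Every pair specifies a plan. Conversely, let $\gamma_X=\xi\mu$, and let $p_x$ be the conditional distribution of $y$ given $x$ under $\gamma$. Identify $Y$ with a Borel subset of $[0,1]$ by a Borel isomorphism. Since $\lambda$ is atomless, there is a uniformly distributed $U:Z\to(0,1)$. Put
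$$
T(x,z):=\min\{t\in[0,1]:p_x([0,t])\ge U(z)\}.
$$
Then $T(x,z)\le t$ exactly when $U(z)\le p_x([0,t])$. So $T$ is jointly measurable and $T(x,\cdot)$ has law $p_x$. On the null set where $T\notin Y$, redefine it to be a fixed point of $Y$. The pair $(T,\xi)$ specifies $\gamma$. ∎

*Proof of Lemma 3.3.* Let $\Delta=\alpha-\beta$. Consider the Borel functions $h:X\times Y\to[0,1]$ for which $\theta=h\Delta$ satisfies
$$
\|\theta_X-\Delta_X\|+\|\theta_Y\|\le\|\Delta_Y\|. \tag{1}
$$
They form a closed convex subset of $L^2(|\Delta|)$ containing $h=1$. Take the element of least norm. We claim that
$$
\theta_Y=0\qquad\text{and}\qquad-(\Delta_X)^-\le\theta_X\le(\Delta_X)^+. \tag{2}
$$

Let $r=(\theta_X-(\Delta_X)^+)^+$. Since $r\le(\theta^+)_X$, multiplying $\theta^+$ by the density $dr/d(\theta^+)_X$ gives a measure $\eta$ with $0\le\eta\le\theta^+$ and $\eta_X=r$. Replace $\theta$ by $\theta-\eta$. The first term of (1) falls by exactly $\|r\|$, because $r\le(\theta_X-\Delta_X)^+$. The second rises by at most $\|\eta\|=\|r\|$, so (1) still holds. The replacement lowers $h$ while keeping it nonnegative, so minimality forces $\eta=0$. Hence $r=0$, that is, $\theta_X\le(\Delta_X)^+$.

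The same argument with $r=(\theta_Y)^+$ and $\eta_Y=r$, in which the two terms of (1) trade roles, gives $\theta_Y\le0$. Changing the signs of $\Delta$ and $\theta$ leaves (1) unchanged and gives the two lower bounds. This proves (2).

Now define the plans
$$
\alpha':=\alpha-\theta=(1-h)\alpha+h\beta,\qquad
\beta':=\beta+\theta=h\alpha+(1-h)\beta.
$$
They have the required $Y$-marginals by (2), and $\|\beta'_X-\alpha_X\|=\|\theta_X-\Delta_X\|\le\|\Delta_Y\|$ by (1). Since $\alpha'+\beta'=\alpha+\beta$, the total transport cost is unchanged.

Finally, let $a,b$ be the scaling factors of $\alpha,\beta$. By (2), $\theta_X=t(a-b)\mu$ for a function $t:X\to[0,1]$. The new scaling factors are therefore $a'=(1-t)a+tb$ and $b'=ta+(1-t)b$. Convexity gives $c_2(a')+c_2(b')\le c_2(a)+c_2(b)$, and we integrate against $\mu$. ∎

### A.2 Passage to the limit

**Lemma A.1.** *If $D_\psi(P^k|\nu)\to0$, then $\|P^k-\nu\|\to0$.*

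*Proof.* Fix $0<\delta<1$ and put $a=\min\{1,\psi(1-\delta),\psi(1+\delta)\}>0$. Convexity and $\psi(1)=0$ give $\psi(s)\ge a|s-1|$ whenever $|s-1|\ge\delta$. In particular, $\psi'_\infty\ge a$. Thus, for $P=\rho\nu+P^\perp$,
$$
\|P-\nu\|=\int|\rho-1|\,d\nu+P^\perp(Y)\le\delta\,\nu(Y)+a^{-1}D_\psi(P|\nu).
$$
Take $P=P^k$, let $k\to\infty$, and then let $\delta\to0$. ∎

Recall that a bounded sequence $\xi^k\ge0$ in $L^1(\mu)$ is *uniformly integrable* if $\sup_k\int_A\xi^k\,d\mu\to0$ as $\mu(A)\to0$. Every $L^1$-convergent sequence has this property.

**Lemma A.2.** *Let $\gamma^k$ be plans, with scaling factors $\xi^k$, such that $J(\gamma^k)\le K$ and $\|\gamma^k_Y-\nu\|\to0$.*

1. *If $(\xi^k)$ is uniformly integrable, a subsequence of $(\gamma^k)$ converges weakly to a plan.*
2. *Any plan $\gamma$ that is a weak subsequential limit of $(\gamma^k)$ satisfies $\gamma_Y=\nu$ and $J(\gamma)\le K$.*

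*Proof.* 1. The $X$-marginals are tight by uniform integrability and the tightness of $\mu$. The $Y$-marginals are tight and bounded because they converge in norm. So Prokhorov's theorem gives a subsequential limit $\gamma$. A $\mu$-null set lies in open sets $O$ of arbitrarily small $\mu$-measure, and $\gamma_X(O)\le\sup_k\int_O\xi^k\,d\mu$ by the portmanteau theorem. Hence $\gamma_X\ll\mu$.

2\. Pass to the subsequence and write $\gamma_X=\xi\mu$. Weak convergence gives $\gamma_Y=\nu$ and $\int c_1\,d\gamma\le\liminf_k\int c_1\,d\gamma^k$.

Only countably many hyperplanes perpendicular to a coordinate axis have positive $\mu$-measure. We can therefore translate the dyadic grid so that its faces are $\mu$-null at every scale. Let $E_m$ denote $\mu$-averaging over its cubes of side $2^{-m}$. By the portmanteau theorem, $E_m\xi^k\to E_m\xi$ almost everywhere as $k\to\infty$. Lower semicontinuity of $c_2$, Fatou's lemma and Jensen's inequality give
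$$
\int c_2(E_m\xi)\,d\mu\le\liminf_k\int c_2(E_m\xi^k)\,d\mu\le\liminf_k\int c_2(\xi^k)\,d\mu.
$$
Since $E_m\xi\to\xi$ almost everywhere, Fatou's lemma gives the same bound for $\int c_2(\xi)\,d\mu$. Adding the bounds for the two costs yields $J(\gamma)\le K$. ∎

*Proof of Theorem 3.4.* Write $L=L(\mu,\nu)$ and $F_k(\gamma)=J(\gamma)+\zeta^kD_\psi(\gamma_Y|\nu)$. By Lemma 3.1, $L_k:=L_{\zeta^k\psi}(\mu,\nu)$ is the infimum of $F_k$ over plans. The penalty is nonnegative and vanishes when $\gamma_Y=\nu$, so $L_k$ increases to a limit $\ell\le L$. If $\ell=\infty$ there is nothing more to prove, so assume $\ell<\infty$.

*Parts (a) and (b).* Let $\varepsilon\ge0$, and let $\gamma^k$ be plans with
$$
F_k(\gamma^k)\le L_k+2^{-k}\varepsilon. \tag{3}
$$
Such plans exist for every $\varepsilon>0$. In (b) we take $\varepsilon=0$ and the given minimizers. Since $D_\psi(\gamma^k_Y|\nu)\le(\ell+\varepsilon)/\zeta^k$, Lemma A.1 gives $\|\gamma^k_Y-\nu\|\to0$. After passing to a subsequence and renumbering, which preserves (3), we may assume
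$$
\sum_k\|\gamma^{k+1}_Y-\gamma^k_Y\|<\infty.
$$

Put $\hat\gamma^1=\gamma^1$. Given $\hat\gamma^k$, apply Lemma 3.3 to $(\alpha,\beta)=(\hat\gamma^k,\gamma^{k+1})$ and put $\hat\gamma^{k+1}=\beta'$. The exchange preserves both $Y$-marginals, and hence both penalties. So $\hat\gamma^k_Y=\gamma^k_Y$ for all $k$, and
$$
L_k+F_{k+1}(\hat\gamma^{k+1})\le F_k(\alpha')+F_{k+1}(\beta')\le F_k(\hat\gamma^k)+F_{k+1}(\gamma^{k+1}).
$$
By (3) and induction,
$$
F_k(\hat\gamma^k)\le L_k+(1-2^{-k})\varepsilon. \tag{4}
$$
The scaling factors of the new plans satisfy
$$
\|\hat\xi^{k+1}-\hat\xi^k\|_{L^1(\mu)}\le\|\gamma^{k+1}_Y-\gamma^k_Y\|.
$$
They therefore converge in $L^1(\mu)$ and are uniformly integrable. By (4) and Lemma A.2, a subsequence of $(\hat\gamma^k)$ converges weakly to a plan $\gamma$ with $\gamma_Y=\nu$ and
$$
L\le J(\gamma)\le\ell+\varepsilon.
$$
Letting $\varepsilon\downarrow0$ proves (a). For $\varepsilon=0$, the $\hat\gamma^k$ are minimizers by (4), and $J(\gamma)=L$. This proves (b).

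*Part (c).* The given minimizers satisfy $J(\gamma^k)\le L$ and $\|\gamma^k_Y-\nu\|\to0$. By the second part of Lemma A.2, any subsequential limit that is a plan is a minimizer of $L$. With Lemma 3.1, this proves the equivalence. By the first part of Lemma A.2, it remains to show that $(\xi^k)$ is uniformly integrable along a subsequence in the two stated cases.

If $c'_{2\infty}=\infty$, then for each $\delta>0$ there is $M$ such that $s\le M+\delta c_2(s)$ for all $s\ge0$. Hence $\int_A\xi^k\,d\mu\le M\mu(A)+\delta L$, which gives uniform integrability.

If $c_2$ is strictly convex, then $\xi^k=\hat\xi^k$ almost everywhere along the subsequence used in (b). Otherwise the average of the minimizers $\gamma^k$ and $\hat\gamma^k$ would have the same $Y$-marginal and strictly smaller cost. So these $\xi^k$ converge in $L^1(\mu)$ and are uniformly integrable. ∎
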